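# Pseudospectral Reduction beyond Exact Low Rank: Optimal Dimension and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostić, Cvetković and Cvetković showed that the pseudospectra of a matrix of rank $r$ are determined by an eigenvalue problem of order $2r$. For a matrix at distance $\tau$ from rank $r$, their reduction has an error of order $\tau$. We extend the reduction to arbitrary matrices with a much smaller error. A Hermitian eigenvalue problem of order $m$, exact when $\tau=0$, gives all pseudospectra up to a level of order $\tau\sqrt m$ with error $O(\tau/\sqrt m)$, as soon as $m\ge Cr\log(2r)$. No matrix pencil with $m$ columns achieves a better order. We also determine the optimal error of subspace reductions of order $Kr$ for every non-integer $K>2$: it is of order $\tau r^{-(k-1)/(2k)}$ when $k+1<K<k+2$. All bounds are independent of the dimension and of the norm of the low-rank part, and no spectral gap is assumed. We deduce improved estimates of the distance to instability and the Kreiss constant.

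## 1. Introduction

The pseudospectra of $A\in\mathbb C^{d,d}$ are the sublevel sets of $\sigma(z)=\sigma_{\min}(zI-A)$. They govern the sensitivity of eigenvalues and the transient growth of the associated dynamics [14]. When $d$ is large, one would like to evaluate $\sigma$ through a much smaller problem.

**The truncation barrier.** The main theorem of Kostić, Cvetković and Cvetković [5, Theorem 1] does this for $A=UV^*$ with $U,V\in\mathbb C^{d,r}$. It identifies $\sigma(z)^2$ with the smallest eigenvalue of an explicit $2r\times2r$ matrix. A general matrix is treated by writing $A=UV^*+E$ and discarding $E$. This determines $\sigma$ up to $\pm\tau$, where $\tau=\|E\|$ [5, Theorem 2].

By the Eckart–Young theorem, $\tau$ is at least the singular value $s_{r+1}(A)$. For $\varepsilon<s_{r+1}(A)$, the resulting inner approximation of the $\varepsilon$-pseudospectrum is therefore empty.

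**Subspace reductions.** An alternative is to restrict $zI-A$ to a subspace. Toh and Trefethen [13] and Wright and Trefethen [15] used Krylov subspaces. Kressner and Vandereycken [6] and Sirković [11] used sampled singular vectors, and related residual matrices appear in the work of Colbrook and Townsend on Koopman operators [2].

For greedy sampling, Manucci, Mengi and Guglielmi [7] proved uniform convergence. Sirković and Kressner [12] obtained exponential rates for a simple eigenvalue depending analytically on one parameter. Pal and Yakubovich [8] showed, without a rate, that the reciprocal resolvent norm of any bounded Hilbert space operator is a uniform limit of those of matrices.

**The open question.** The introduction of [5] asks how small a surrogate can be if it must capture pseudospectra to a prescribed tolerance. To our knowledge, no sharp answer was available.

**Contributions of this work.**

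(i) *Reduction of arbitrary matrices.* Theorem 1 removes the rank hypothesis from [5, Theorem 1]. It gives an exact reduction of order at most $2r$ when $\tau=0$, and an error $\eta\tau$ for any prescribed $\eta\in(0,1]$ otherwise.

(ii) *Matching lower bounds.* Theorem 2 shows that the following worst-case errors, at levels $\varepsilon\le\tau$, are optimal among subspace reductions. The last row is optimal among all linear pencils with $m$ columns.

| Order $m$ of the reduced problem | Order of the optimal error |
|---|---|
| $Kr$, $2<K<3$ | $\tau$ |
| $Kr$, $3<K<4$ | $\tau r^{-1/4}$ |
| $Kr$, $k+1<K<k+2$ | $\tau r^{-(k-1)/(2k)}$ |
| $m\ge Cr\log(2r)$ | $\tau m^{-1/2}$ |

(iii) *Stability quantities.* Using $O(kr)$ matrix–vector products, we replace the additive error $\tau$ in the distance to instability by an additive error $2\tau^k$ and a relative error $6\tau^2$. A similar estimate holds for the Kreiss constant.

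**Paper organization.** Section 2 fixes notation. Section 3 proves the reduction theorem, and Section 4 proves its optimality. Section 5 treats the stability quantities, and Section 6 lists what remains open.

## 2. The problem, background and preliminaries

Unmarked norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change between occurrences. We write $\Lambda_\varepsilon(A)=\{z:\sigma(z)\le\varepsilon\}$.

For a subspace $\mathcal X\subseteq\mathbb C^d$ with orthonormal basis $Q\in\mathbb C^{d,m}$, define the Hermitian matrix

$$
\mathcal M_{\mathcal X}(z)=|z|^2I-\bar z\,Q^*AQ-z\,Q^*A^*Q+Q^*A^*AQ\in\mathbb C^{m,m},
$$

and set

$$
\mu_{\mathcal X}(z)=\sqrt{\lambda_{\min}(\mathcal M_{\mathcal X}(z))}
=\min_{x\in\mathcal X,\ \|x\|=1}\|(zI-A)x\|.
$$

Thus $\mu_{\mathcal X}\ge\sigma$, and enlarging $\mathcal X$ can only decrease $\mu_{\mathcal X}$. Once two $m\times m$ matrices have been stored, the cost of evaluating $\mu_{\mathcal X}$ does not depend on $d$.

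We measure the best possible accuracy by

$$
\mathcal W(m,r)=\sup_{A:\ s_{r+1}(A)\le1}\ \ \inf_{\dim\mathcal X\le m}\ \ \sup_{z\in\Lambda_1(A)}\big(\mu_{\mathcal X}(z)-\sigma(z)\big),
$$

where $A$ ranges over square matrices of all orders $d>r$. The normalization $\tau=1$ loses nothing, by scaling.

Two classical results will be used in Section 4.

**Matrix Fejér–Riesz theorem** [10]. Let $M(z)$ be a matrix polynomial with $m$ columns and full column rank on the boundary of a disc. Then there is an $m\times m$ matrix polynomial $\Theta$, invertible on the closed disc, with $\Theta^*\Theta=M^*M$ on the boundary.

**Jensen's formula** [9]. Let $\phi\not\equiv-\infty$ be subharmonic on $\mathbb C$, with Riesz measure $\mathfrak m=\Delta\phi/2\pi$. Let $I_\lambda(t)$ be its mean over $|z-\lambda|=t$. Then, for $0<a<b$,

$$
I_\lambda(b)-I_\lambda(a)=\int_a^b\mathfrak m\{|z-\lambda|<t\}\,\frac{dt}{t}.
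$$

## 3. Pseudospectrum of approximately low-rank matrices

Our main result is the following.

**Theorem 1.** *Let $d>r\ge1$ and $A=UV^*+E$, where $U,V\in\mathbb C^{d,r}$ and $\|E\|\le\tau$. For every $\eta\in(0,1]$ and every integer $k\ge2$, there is a subspace $\mathcal X$ with*

$$
\dim\mathcal X\le\min\Big\{(k+1)r+Ck\,\eta^{-2k/(k-1)},\ \ C\big(r\log(2/\eta)+\eta^{-2}\big)\Big\}\tag{1}
$$

*such that $0\le\mu_{\mathcal X}-\sigma\le2\tau$ on $\mathbb C$, and*

$$
\mu_{\mathcal X}(z)-\sigma(z)\le\eta\tau\qquad\text{whenever }\sigma(z)\le\tau/\eta.\tag{2}
$$

*Consequently, for all $0\le\varepsilon\le\tau/\eta$,*

$$
\{z:\mu_{\mathcal X}(z)\le\varepsilon\}\subseteq\Lambda_\varepsilon(A)\subseteq\{z:\mu_{\mathcal X}(z)\le\varepsilon+\eta\tau\}.
$$

*For larger $\varepsilon$, the same holds with $(1+2\eta)\varepsilon$ in place of $\varepsilon+\eta\tau$. If $\tau=0$, one can take $\dim\mathcal X\le2r$, and $\mu_{\mathcal X}=\sigma$ everywhere.*

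The subspace consists of a block Krylov space and some singular vectors. The Krylov space confines the points where (2) can fail to a disc whose radius depends on the level. A packing argument then bounds the number of singular vectors needed.

For $k\ge1$, put

$$
\mathcal K_k=\operatorname{Im}[\,V,\ U,\ EU,\ \dots,\ E^{k-1}U\,],\qquad
\mathcal K_k^+=\mathcal K_k+\operatorname{Im}[\,EV,\ E^*V\,].
$$

If $\dim\mathcal K_k\le r$, we first enlarge $\mathcal K_k$ arbitrarily to dimension $r+1$. In all cases $\dim\mathcal K_k\le(k+1)r$ and $\dim\mathcal K_k^+\le(k+3)r$.

**Lemma 1.** *Let $\mathcal X\supseteq\mathcal K_k$, and write $\sigma=\sigma(z)$.*

*(a) For every $z$, we have $\mu_{\mathcal X}(z)\le\sigma+2\tau$.*

*(b) If $|z|\ge8\tau>0$ and $\sigma\le|z|/2$, then*

$$
\mu_{\mathcal X}(z)\le\sigma+\frac{2\tau^k}{|z|^{k-1}}+\frac{6\tau^2\sigma}{|z|^2}.
$$

*(c) If also $\mathcal X\supseteq\mathcal K_k^+$, the last term in (b) can be replaced by $13\tau^2\sigma(\tau+\sigma)^2/|z|^4$.*

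*Proof.* (a) With respect to $\mathcal X\oplus\mathcal X^\perp$, we have $UV^*=L\oplus0$. Since $\dim\mathcal X>r$, the block $L$ is singular, so $\sigma_{\min}(zI-L)\le|z|$. The smallest singular value of $zI-UV^*$ is therefore attained on $\mathcal X$. Adding $E$ changes both the restricted and the unrestricted minimum by at most $\tau$.

(b), (c) Scale so that $\tau=1$, and put $R=|z|$. Let $x,y$ be unit right and left singular vectors of $zI-A$ for $\sigma$. Then

$$
zx=Ex+UV^*x+\sigma y,\qquad \bar zy=E^*y+VU^*y+\sigma x.\tag{3}
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal X^\perp$, and let $e=\Pi x$. Iterating the first equation gives

$$
x=z^{-k}E^kx+\sum_{j=0}^{k-1}z^{-j-1}E^j(UV^*x+\sigma y).
$$

The second equation gives $\Pi y=\bar z^{-1}(\Pi E^*y+\sigma e)$. Since $\Pi E^jU=0$ for $j<k$, we obtain

$$
\Big(1-\frac{\sigma^2}{R^2}\Big)e=z^{-k}\Pi E^kx+\frac{\sigma}{R^2}\Pi E^*y+\sigma\sum_{j=1}^{k-1}z^{-j-1}\Pi E^jy.
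$$

Hence

$$
\tfrac34\|e\|\le R^{-k}+\frac{b\sigma}{R^2},\qquad
b:=\|\Pi E^*y\|+\sum_{j=1}^{k-1}R^{1-j}\|\Pi E^jy\|\le\frac{15}7.\tag{4}
$$

As $R\ge8$ and $\sigma\le R/2$, this implies $\|e\|\le29/84$.

The Hermitian matrix $H=(zI-A)^*(zI-A)-\sigma^2I$ annihilates $x$, so $(x-e)^*H(x-e)=e^*He$. Moreover, $V^*e=0$, so $Ae=Ee$. This is why the norm of $UV^*$ plays no role. Testing with $x-e\in\mathcal X$ yields

$$
\mu_{\mathcal X}(z)^2-\sigma^2\le\frac{(R+1)^2\|e\|^2}{1-\|e\|^2}
\le\big(\tfrac65R\|e\|\big)^2
\le\Big(\tfrac85R^{1-k}+\tfrac85\,\frac{b\sigma}R\Big)^2.
$$

By the triangle inequality in $\mathbb R^2$ and $\sqrt{1+t}\le1+t/2$,

$$
\mu_{\mathcal X}(z)\le\sigma+\tfrac85R^{1-k}+\tfrac{32}{25}\,\frac{b^2\sigma}{R^2}.\tag{5}
$$

With $b\le15/7$, this proves (b).

For (c), the second equation in (3) shows that $y$ is within $(1+\sigma)/R$ of $\operatorname{Im}V$. Since now $\Pi EV=\Pi E^*V=0$, we get

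$$
b\le\frac{2(1+\sigma)}R+\frac1{R-1}\le\frac{22}{7}\cdot\frac{1+\sigma}{R}.
$$

Substituting this in (5) proves (c). $\square$

The next lemma adapts the packing idea of Dudley [3] and Bronshtein and Ivanov [1] for approximating convex bodies by polytopes. Adaptive versions of that approximation were studied by Kamenev [4].

**Lemma 2.** *Let $z_1,z_2,\dots\in\mathbb C$, and let $x_j$ be unit vectors with $\|(z_jI-A)x_j\|=\sigma(z_j)$. Suppose that*

$$
\|(z_jI-A)x_i\|>\sigma(z_j)+\eta\qquad\text{for all }i<j.
$$

*Then, for $h\ge\eta>0$ and $\rho>0$, at most $34(\rho^2+h^2)/(\eta h)$ indices satisfy both $|z_j|\le\rho$ and $h\le\sigma(z_j)+\eta<2h$.*

*Proof.* Put $a_j=x_j^*Ax_j$, $c_j=(z_j+a_j)/2$, and

$$
f_j(z)=\|(zI-A)x_j\|^2=|z|^2-2\operatorname{Re}(\bar za_j)+\|Ax_j\|^2.
$$

For $i<j$, the hypothesis and the inequality $f_j(z_i)\ge f_i(z_i)$ give

$$
\begin{aligned}
2\eta\sigma(z_j)+\eta^2&<f_i(z_j)-f_j(z_j)+f_j(z_i)-f_i(z_i)\\
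&=2\operatorname{Re}\big(\overline{(z_j-z_i)}(a_j-a_i)\big)\le2|c_j-c_i|^2.
\end{aligned}
$$

The points $c_j$ for the indices being counted are thus separated by more than $\Delta=\sqrt{\eta h/2}$. They have modulus at most $\rho+h$, because $|z_j-a_j|\le\sigma(z_j)<2h$. Comparing areas bounds their number by

$$
\Big(1+\frac{2(\rho+h)}\Delta\Big)^2\le2+\frac{32(\rho^2+h^2)}{\eta h}\le\frac{34(\rho^2+h^2)}{\eta h}.\qquad\square
$$

*Proof of Theorem 1.* If $\tau=0$, take $\mathcal X=\mathcal K_1$ and apply Lemma 1(a). Otherwise scale so that $\tau=1$.

Start with $\mathcal X=\mathcal K_k$. While (2) fails, choose any point $z_j$ where it fails, and add to $\mathcal X$ a unit right singular vector $x_j$ for $\sigma(z_j)$. Each step increases the dimension, so the process stops. The final subspace satisfies (2) and, by Lemma 1(a), the global bound. The stated inclusions follow from these two estimates.

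It remains to count the steps. The chosen points satisfy the hypothesis of Lemma 2. Divide them into classes

$$
h\le\sigma(z_j)+\eta<2h,\qquad h\in\{\eta,2\eta,4\eta,\dots\},\quad h\le2/\eta.
$$

Let $\rho_0=8\eta^{-1/(k-1)}$. For $|z|\ge\rho_0$ we have $2|z|^{1-k}\le\eta/2$. By Lemma 1(b), each chosen point satisfies at least one of

$$
|z_j|<\rho_0,\qquad |z_j|<2\sigma(z_j),\qquad 6\sigma(z_j)/|z_j|^2>\eta/2.
$$

In class $h$, it follows that $|z_j|^2\le\rho_0^2+16h^2+24h/\eta$. Lemma 2 bounds the total number of steps by

$$
C\sum_h\Big(\frac{\rho_0^2}{\eta h}+\frac h\eta+\frac1{\eta^2}\Big)
\le\frac{C}{\eta^2}\big(\rho_0^2+\log(2/\eta)\big)\le Ck\,\eta^{-2k/(k-1)}.
$$

The last step uses $\log(1/\eta)\le k\eta^{-2/(k-1)}$. This proves the first bound in (1).

For the second bound, start the process from $\mathcal K_\ell^+$ instead, with $\ell=2+\lceil\log_8(1/\eta)\rceil$. This space has dimension $O(r\log(2/\eta))$, and $2|z|^{1-\ell}\le\eta/2$ for $|z|\ge8$. By Lemma 1(c), points in class $h$ now satisfy

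$$
|z_j|^2\le64+16h^2+(1+2h)\sqrt{52h/\eta}.
$$

The number of steps is therefore at most

$$
C\sum_h\Big(\frac1{\eta h}+\frac h\eta+\frac{h^{-1/2}+h^{1/2}}{\eta^{3/2}}\Big)\le\frac C{\eta^2},
$$

since each term gives a geometric sum over $\eta\le h\le2/\eta$. Taking the smaller of the two subspaces completes the proof. $\square$

The gain over truncation is particularly clear when only the Frobenius norm is controlled.

**Corollary 1.** *For every square matrix $A$ and $0<\gamma\le1/2$, there is a subspace $\mathcal X$ of dimension $O\big(\gamma^{-1}\sqrt{\log(1/\gamma)}\big)$ such that*

$$
\mu_{\mathcal X}(z)-\sigma(z)\le\gamma\|A\|_F\qquad\text{whenever }\sigma(z)\le\|A\|_F/2.
$$

*Proof.* We may assume $\|A\|_F=1$. Let $r=\lceil\gamma^{-1}/\sqrt{\log(1/\gamma)}\,\rceil$, so that $r\le2/\gamma$. If $d\le r$, take $\mathcal X=\mathbb C^d$. Otherwise apply the second bound in (1) to the truncated SVD, with $\tau=r^{-1/2}$ and $\eta=\gamma\sqrt r\le1$. Then $\eta\tau=\gamma$ and $\tau/\eta\ge1/2$. $\square$

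By comparison, the truncation bound reaches this accuracy only when $s_{r+1}(A)\le\gamma\|A\|_F$, which can require $r$ of order $\gamma^{-2}$.

## 4. Optimality of the reduction

Both bounds in (1) lead to sharp orders of approximation.

**Theorem 2.**

*(i) Let $k\ge1$ be an integer and $k+1<K<k+2$. Then, with constants depending only on $K$,*

$$
\mathcal W(\lfloor Kr\rfloor,r)\asymp r^{-(k-1)/(2k)}\qquad(r\to\infty).
$$

*(ii) There is an absolute constant $C$ such that, whenever $m\ge Cr\log(2r)$,*

$$
\frac1{12\sqrt m}\le\mathcal W(m,r)\le\frac C{\sqrt m}.
$$

*Proof.* For the upper bounds, let $UV^*$ be the truncated SVD and take $\tau=1$.

In (i), the case $k=1$ is Lemma 1(a). For $k\ge2$ and large $r$, choose $\eta\le1$ so that $Ck\eta^{-2k/(k-1)}=(K-k-1)r$, and use the first bound in (1).

In (ii), take $\eta$ to be a sufficiently large constant multiple of $m^{-1/2}$. The second bound in (1) is then at most $Cr\log m+m/2$. This is at most $m$ once $m/(r\log(2r))$ exceeds an absolute constant.

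The lower bounds are Propositions 1 and 2 below. $\square$

### A lower bound for all pencils

**Proposition 1.** *For every $m\ge1$, there is a normal matrix $A$ with $\|A\|\le1$ and the following property. For any pencil $M(z)=zB_1-B_0$ with $m$ columns and any number of rows, the function $\nu(z)=\min_{\|x\|=1}\|M(z)x\|$ satisfies*

$$
\sup_{z\in\Lambda_1(A)}|\nu(z)-\sigma(z)|>\frac1{12\sqrt m}.
$$

*The same matrix works for pencils with fewer columns.*

*Proof.* Let $n=\lfloor\sqrt{2m}\rfloor+1$ and $h=1/(2\sqrt m)$. Let $A$ be diagonal, with eigenvalues forming an $n\times n$ square grid of spacing $2h$ centred at zero. Then $\|A\|=\sqrt2(n-1)h\le1$, and $\sigma(z)$ is the distance from $z$ to the grid.

Suppose that $M$ has at most $m$ columns and that $|\nu-\sigma|\le h/6$ on $\Lambda_h(A)$. For each grid point $\lambda$,

$$
\nu\ge5h/6\ \text{ on }|z-\lambda|=h,\qquad \nu\le5h/12\ \text{ on }|z-\lambda|=h/4.
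$$

Put $\phi=\log\det(M^*M)$. By the Cauchy–Binet formula, $e^\phi$ is a sum of squared moduli of polynomials of degree at most $m$. Thus $\phi$ is subharmonic and grows at most like $2m\log|z|$. By Jensen's formula, its total Riesz mass is at most $2m$.

Let $\Theta$ be the Fejér–Riesz factor of $M$ for the disc $|z-\lambda|\le h$, and set $N=M\Theta^{-1}$. On the boundary, $N$ is an isometry and $\|\Theta^{-1}\|\le6/(5h)$. By the maximum principle, $\|N\|\le1$ and $\|\Theta^{-1}\|\le6/(5h)$ throughout the disc. On the inner circle,

$$
\det(N^*N)\le\sigma_{\min}(N)^2\le\big(\nu\,\|\Theta^{-1}\|\big)^2\le\tfrac14.
$$

Now $\phi=\log\det(N^*N)+2\log|\det\Theta|$, and the last term is harmonic in the disc. Hence $I_\lambda(h)-I_\lambda(h/4)\ge\log4$.

Jensen's formula shows that the open disc carries Riesz mass at least one. There are $n^2>2m$ disjoint such discs, a contradiction. $\square$

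This covers every subspace reduction, by taking $M(z)=(zI-A)Q$. By the exact case of Theorem 1, it also covers every surrogate matrix of rank at most $m/2$, however that surrogate is chosen.

In the example, $\|A\|_F\le n\le\frac52\sqrt m$, so the error exceeds $\|A\|_F/(30m)$ at a level at most $h\le\|A\|_F/2$. Corollary 1 is therefore optimal up to its factor $\sqrt{\log(1/\gamma)}$.

### Reductions of order proportional to the rank

We first record a way to turn approximate containment into a bound on dimension. Here $e_g\otimes v$ is the block vector with $v$ in block $g$ and zeros elsewhere.

**Lemma 3.** *Let $v_1,\dots,v_N$ be linearly independent, and let $b=\sigma_{\min}[v_1,\dots,v_N]$. If a subspace $\mathcal Y$ satisfies $\operatorname{dist}(e_g\otimes v_i,\mathcal Y)^2\le\beta$ for all $g\le G$ and $i\le N$, then*

$$
\dim\mathcal Y\ge GN(1-\beta/b^2).
$$

*Proof.* Let $B$ have the $GN$ columns $e_g\otimes v_i$, and let $P$ be the orthogonal projector onto $\mathcal Y$. All singular values of $B$ are at least $b$. The Eckart–Young theorem gives

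$$
GN\beta\ge\|B-PB\|_F^2\ge(GN-\dim\mathcal Y)\,b^2.\qquad\square
$$

**Proposition 2.** *Let $k\ge1$ be an integer and $K<k+2$. There is $c>0$ such that, for every sufficiently large $r$, some matrix $A$ with $s_{r+1}(A)\le1$ satisfies*

$$
\sup_{z\in\Lambda_1(A)}\big(\mu_{\mathcal X}(z)-\sigma(z)\big)\ge c\,r^{-(k-1)/(2k)}
\qquad\text{whenever }\dim\mathcal X\le Kr.
$$

*Proof.* Put $q=k+2$, and fix $n$ with $qn/(n+q)>K$. We construct a direct sum in which each block uses $n+q$ units of rank but forces nearly $qn$ dimensions into $\mathcal X$.

*Step 1: a fixed model.* Let $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n)$ have distinct entries in $(1/2,1]$. Choose distinct $\nu_1,\dots,\nu_n\in(0,1/2)$. With $\mathbf 1=(1,\dots,1)^\top$, define

$$
w_j=(\Psi^2-\nu_j^2I)^{-1}\Psi\mathbf 1,\qquad
t_j=\nu_j\Big(1+\sum_{a=1}^n\frac1{\psi_a^2-\nu_j^2}\Big)^{1/2}.
$$

The $w_j$ are the columns of a row-scaled Cauchy matrix, so they are linearly independent. Expanding both sides verifies that, for $w\in\mathbb C^n$ and $\alpha\in\mathbb C$,

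$$
\|\Psi w-\alpha\mathbf 1\|^2+t_j^2|\alpha|^2-\nu_j^2\big(\|w\|^2+|\alpha|^2\big)
=\big\|(\Psi^2-\nu_j^2I)^{1/2}(w-\alpha w_j)\big\|^2.\tag{6}
$$

*Step 2: the matrix.* Let $T\ge1$ be a large constant, to be chosen independently of $r$. Set

$$
G=\Big\lfloor\frac r{n+q}\Big\rfloor,\qquad R=(2T^2\sqrt r)^{1/k},\qquad h=R^{1-k}\le1.
$$

Choose distinct Gaussian integers $p_1,\dots,p_G$ of modulus at most $2\sqrt r$. Let $\omega_1,\dots,\omega_q$ be the $q$th roots of unity, and put

$$
\lambda_{g,l}=\omega_l(R+Thp_g).
$$

The block $A_g$ acts on $x=(x_{-1},x_0,\dots,x_k,\xi)\in(\mathbb C^n)^q\oplus\mathbb C^q$ by

$$
(A_gx)_{-1}=\Psi x_{k-1}-h\mathbf 1\sum_{l}\xi_l,\qquad
(A_gx)_0=R^{k+2}x_{-1},\qquad
(A_gx)_i=x_{i-1}\quad(1\le i\le k),
$$

and it multiplies each $\xi_l$ by $\lambda_{g,l}$. Let $A=\bigoplus_gA_g$.

On the subspace where $x_{-1}$ and $\xi$ vanish in every block, $\|Ax\|\le\sqrt2\|x\|$. This subspace has codimension $G(n+q)\le r$, so $s_{r+1}(A)\le\sqrt2$.

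We test at the points

$$
z=\lambda_{g,l}+ht_j\qquad(g\le G,\ l\le q,\ j\le n),
$$

and write $\zeta=z/R$. Observe that $|Thp_g|\le R/T$ and $R/h\ge2T^2$. As $T\to\infty$, therefore,

$$
R\to\infty,\qquad \zeta-\omega_l\to0,\qquad
\frac{|z-\lambda_{g',l'}|}h\to\infty\quad\text{for }(g',l')\ne(g,l).\tag{7}
$$

These limits, and all $o(1)$ terms below, are uniform in $r$ and in the indices.

*Step 3: the form of near-minimizers.* In every block, change variables to $v=(u_{-1},\dots,u_k,\xi)$, where

$$
u_{-1}=R^{k+1}x_{-1},\qquad u_i=R^ix_i\quad(0\le i\le k).
$$

This change is invertible, does not depend on the test point, and satisfies $\|x\|\le\|v\|$.

Fix a test point. For a block $g'$, let

$$
F_{g'}(v)=h^{-2}\|(zI-A_{g'})x\|^2-\nu_j^2\|x\|^2.
$$

The components of $h^{-1}(zI-A_{g'})x$ with indices $0\le i\le k$ are $R^{k-i}(\zeta u_i-u_{i-1})$. The component with index $-1$ is $\zeta u_{-1}/R-\Psi u_{k-1}+\mathbf 1\sum_{l'}\xi_{l'}$. Hence

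$$
\begin{aligned}
F_{g'}(v)={}&\sum_{i=0}^{k-1}R^{2(k-i)}\|\zeta u_i-u_{i-1}\|^2
+\sum_{l'}\frac{|z-\lambda_{g',l'}|^2}{h^2}|\xi_{l'}|^2
+\|\omega_lu_k-u_{k-1}\|^2\\
&+\Big\|\Psi u_{k-1}-\mathbf 1\sum_{l'}\xi_{l'}\Big\|^2
-\nu_j^2\big(\|u_0\|^2+\|\xi\|^2\big)+o(1)\|v\|^2.
\end{aligned}\tag{8}
$$

Let $\mathcal S_{g'}$ be the subspace defined by

$$
u_{i-1}=\omega_lu_i\quad(0\le i<k),\qquad \xi_{l'}=0\quad\text{whenever }(g',l')\ne(g,l).
$$

On this subspace $\|u_0\|=\|u_{k-1}\|$. Drop from (8) the error term and the nonnegative terms whose weights tend to infinity. By (6), what remains restricts on $\mathcal S_{g'}$ to

$$
F^0(v)=\|\omega_lu_k-u_{k-1}\|^2+\big\|(\Psi^2-\nu_j^2I)^{1/2}(u_{k-1}-\xi_lw_j)\big\|^2.
$$

The kernel $\mathcal N_{g'}$ of this form on $\mathcal S_{g'}$ is zero for $g'\ne g$. For $g'=g$, it is spanned by the vector $v_{l,j}$ with

$$
u_i=\omega_l^{\,k-1-i}w_j\quad(-1\le i\le k),\qquad \xi=e_l.
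$$

Only finitely many such forms occur. Thus $F^0(v)\ge c_0\operatorname{dist}(v,\mathcal N_{g'})^2$ on $\mathcal S_{g'}$, for some $c_0>0$ independent of $r$ and $T$.

We claim that, for each $\beta>0$ and all sufficiently large $T$,

$$
F_{g'}(v)\ge c_0\operatorname{dist}(v,\mathcal N_{g'})^2-\beta\|v\|^2\qquad\text{for all }v,\tag{9}
$$

uniformly in $r$ and the indices. Otherwise there is a sequence of counterexamples with $T\to\infty$ and $\|v\|=1$. Pass to a subsequence on which $l$ and $j$ are fixed, either always $g'=g$ or always $g'\ne g$, and $v\to v_\infty$.

The values $F_{g'}(v)$ are bounded above, so (7) and (8) force $v_\infty\in\mathcal S_{g'}$. They also give $\liminf F_{g'}(v)\ge F^0(v_\infty)$. Therefore $F^0(v_\infty)\le c_0\operatorname{dist}(v_\infty,\mathcal N_{g'})^2-\beta$, contradicting the choice of $c_0$. This proves (9).

*Step 4: counting dimensions.* In block $g$, take $u_i=\zeta^{k-1-i}w_j$ and $\xi=e_l$. The terms in (8) with large weights vanish, and (6) gives $F_g(v)=o(1)$. Since $\|x\|\ge1$, it follows that

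$$
\sigma(z)\le h(\nu_j+o(1)).
$$

In particular, all test points lie in $\Lambda_1(A)$ when $T$ is large.

Suppose that $\mu_{\mathcal X}(z)\le\sigma(z)+h/T$ at every test point. Let $\mathcal Y$ be the image of $\mathcal X$ under the change of variables. For large $T$, each test point yields a nonzero $v=(v^{(g')})_{g'}\in\mathcal Y$ with

$$
\sum_{g'}F_{g'}(v^{(g')})\le\beta\|x\|^2\le\beta\|v\|^2.
$$

Summing (9) over the blocks shows that the squared sine of the angle between $v$ and $e_g\otimes v_{l,j}$ is at most $2\beta/c_0$. Hence

$$
\operatorname{dist}(e_g\otimes v_{l,j},\mathcal Y)^2\le\frac{2\beta}{c_0}\|v_{l,j}\|^2.
$$

The $qn$ vectors $v_{l,j}$ do not depend on $r$ or $T$. They are linearly independent, because their $u$-parts are the tensor products of a Fourier basis of $\mathbb C^q$ with the basis $(w_j)$. Lemma 3 gives

$$
\dim\mathcal X=\dim\mathcal Y\ge Gqn(1-C_1\beta),
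$$

with $C_1$ independent of $r$, $T$ and $\beta$.

Choose $\beta$ so that $qn(1-C_1\beta)/(n+q)>K$, and then fix $T$. For large $r$, we obtain $\dim\mathcal X>Kr$. Every subspace of dimension at most $Kr$ therefore has, at some test point, an error exceeding

$$
h/T=T^{-1}(2T^2)^{-(k-1)/k}\,r^{-(k-1)/(2k)}.
$$

Dividing $A$ and the test points by $\sqrt2$ completes the proof. $\square$

### The restriction on the level

Estimate (2) is stated only for $\sigma(z)\le\tau/\eta$. For reductions of order proportional to $r$, some restriction of this kind is necessary.

**Proposition 3.** *For every $K\ge1$ there is $c>0$ with the following property. For every $r$, some matrix $A$ with $s_{r+1}(A)\le1$ satisfies $\sup_{\mathbb C}(\mu_{\mathcal X}-\sigma)\ge c$ whenever $\dim\mathcal X\le Kr$.*

*Proof.* Fix an integer $n>K$ and an $n\times n$ diagonal matrix $H$ with distinct entries in $[-1,1]$. Let $v=\mathbf 1/\sqrt n$ and $J=I-2vv^*$. With $\omega_g$ running through the $r$th roots of unity and $R$ large, set

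$$
A=\bigoplus_{g=1}^rA_g,\qquad A_g=\omega_g(2R\,vv^*+JH).
$$

Then $s_{r+1}(A)\le1$. At $z=\omega_g(R+t)$, with $t\in\{2,\dots,n+1\}$,

$$
\bar\omega_gJ(zI-A_g)=RI+tJ-H.
$$

This matrix is positive definite. One eigenvalue is at most $R-t+1$, and the others are at least $R+t-1$. For $g'\ne g$ and large $R$,

$$
\sigma_{\min}(zI-A_{g'})\ge\min\{|z|,|z-2R\omega_{g'}|\}-1=R+t-1.
$$

Thus $\sigma(z)$ is separated from the other singular values of $zI-A$ by at least $2$.

Its right singular vector is proportional to $e_g\otimes(\theta_tI-H)^{-1}v$, where $\theta_t>1$ is the largest eigenvalue of $H+2tvv^*$. The equation $2t\,v^*(\theta_tI-H)^{-1}v=1$ shows that the $\theta_t$ are distinct. The $n$ vectors $(\theta_tI-H)^{-1}v$ therefore form a scaled nonsingular Cauchy matrix, independent of $r$ and $R$.

Suppose that $\mu_{\mathcal X}(z)\le\sigma(z)+c$ at all these points, with $c\le2$. Then the squared distance from each unit singular vector to $\mathcal X$ is at most

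$$
\frac{(\sigma(z)+c)^2-\sigma(z)^2}{(\sigma(z)+2)^2-\sigma(z)^2}\le\frac c2.
$$

For sufficiently small $c$, depending only on $K$, Lemma 3 gives $\dim\mathcal X>Kr$. $\square$

## 5. Distance to instability and Kreiss constant

The construction in Theorem 1 uses singular vectors of the large matrix. For the usual stability quantities, the Krylov space alone already improves on truncation. Forming $\mathcal M_{\mathcal K_k}$ takes $O(kr)$ products with $A$ and $O(dk^2r^2)$ further operations.

Let $A$ have spectral radius less than one. Its distance to instability and Kreiss constant are

$$
\delta(A)=\min_{|z|=1}\sigma(z),\qquad \kappa(A)=\sup_{|z|>1}\frac{|z|-1}{\sigma(z)}.
$$

Define $\delta_k$ and $\kappa_k$ in the same way, with $\mu_{\mathcal K_k}$ in place of $\sigma$.

**Corollary 2.** *Let $A=UV^*+E$ have spectral radius less than one, with $\|E\|\le\tau\le1/8$. If $\delta(A)\le1/2$, then*

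$$
\delta(A)\le\delta_k\le(1+6\tau^2)\,\delta(A)+2\tau^k.
$$

*If $\kappa(A)>2$, then*

$$
\kappa_k\le\kappa(A)\le\Big(1+6\tau^2+\frac{2\tau^k}{\delta(A)}\Big)\kappa_k.
$$

*Proof.* The case $\tau=0$ follows from Lemma 1(a), so assume $\tau>0$. The left inequalities follow from $\mu_{\mathcal K_k}\ge\sigma$. For the upper bound on $\delta_k$, apply Lemma 1(b) at a minimizer of $\sigma$ on the unit circle.

For the Kreiss constant, it suffices to consider points with $(|z|-1)/\sigma(z)>2$. At these points $\sigma(z)<|z|/2$. The maximum principle for the resolvent also gives $\sigma(z)\ge\delta(A)$. Lemma 1(b) then yields

$$
\mu_{\mathcal K_k}(z)\le\Big(1+6\tau^2+\frac{2\tau^k}{\delta(A)}\Big)\sigma(z),
$$

and taking suprema proves the claim. $\square$

The Kreiss constant estimate used in [5, Lemma 3] requires $\tau<\delta(A)$. Corollary 2 remains effective when $\delta(A)\ll\tau$. Taking $k\ge2+\log\delta(A)/\log\tau$ gives both quantities within a factor $1+8\tau^2$.

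## 6. Concluding remarks

The exact low-rank reduction of [5] extends to all matrices, and the first discarded singular value is not the limit of its accuracy. A reduced problem of order $Kr$ gains a power of $r$ as soon as $K>3$. The optimal exponent then increases at each integer value of $K$ and tends to $1/2$.

Several questions remain. Theorem 2 does not determine the order of $\mathcal W(Kr,r)$ at integer $K$, or whether the threshold $r\log(2r)$ can be lowered. Proposition 2 concerns subspace reductions, so a pencil of another kind might attain error $O(\tau/\sqrt r)$ with $O(r)$ columns. Finally, our optimality results concern the size of the reduced problem; the least cost of constructing it is open.
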